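\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{stmaryrd}
\usepackage{cite}
\usepackage{enumitem}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CO}{\mathrm{CO}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ends}{ends}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Every Non-Semilinear Reachability Set Makes Critical Observability of Petri Nets Undecidable}
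\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is critically observable if its observations always tell whether its current state is critical. For labeled Petri nets, Masopust showed that this property is decidable for finite and co-finite sets of critical markings, and undecidable if the critical set is built from a reachability set given in the input. We determine which reachability sets are responsible. Fix a set $C$ that is the reachability set of a Petri net, or a projection of one. The set specifies the critical contents of some designated places, and the net to be verified may have auxiliary places. We show that (i) critical observability with respect to $C$ is decidable if and only if $C$ is semilinear, (ii) one unobservable transition suffices for undecidability, and (iii) if $C$ is not semilinear, it is undecidable whether the reachability set of a given net, projected to the designated places, is included in $C$, and whether it equals $C$. Thus, with auxiliary places, the undecidability theorems of Rabin and Hack hold against every single net whose reachability set is not semilinear.
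\end{abstract}

\section{Introduction}
An operator of a safety-critical system seldom needs to know its exact state, but does need to know whether the state is dangerous. {\em Critical observability\/} requires that the observations always answer this question. The property comes from the work of De Santis et al.~\cite{DeSantis} on air traffic management, and Pola et al.~\cite{Pola} studied it for networks of finite automata. For classes of bounded Petri nets, it can be verified by integer programming~\cite{Cong}.

For unbounded nets, the answer depends on the critical set. Masopust~\cite{Masopust} proved decidability for finite and co-finite sets, and his twin-net argument extends at once to semilinear sets. He also proved undecidability in general, using critical sets built from reachability sets of Petri nets. In that reduction, the critical set varies with the instance. A safety requirement, however, is usually fixed, and only the plant varies. The reduction says nothing about a particular requirement such as $z\le xy$ or $y\le 2^x$, and it leaves room for nonlinear reachability sets that are harmless.

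The same gap is present in the classical results behind the reduction. Rabin proved that inclusion of reachability sets is undecidable~\cite{Baker}, and Hack~\cite{Hack} proved the same for equality. Jan\v{c}ar~\cite{Jancar} obtained both results with five unbounded places, and his construction works for certain fixed systems~\cite[Remark~4.3]{JancarLeroux}. All these proofs design the nets so that they encode a polynomial or a counter machine. Much is known about the boundary between semilinear and non-semilinear reachability sets: it is decidable~\cite{Hauschildt,GRE,GCL}, and it coincides with flatness~\cite{Leroux13}. Fixed semilinear targets have also been classified by complexity for one counter~\cite{SSZ}. We are not aware of an undecidability result that applies to an arbitrary non-semilinear reachability set.

We show that no such set is harmless. Let $C\subseteq\N^d$ be a fixed reachability set, or a projection of one, and call a marking of the plant critical if its first $d$ entries form a vector of $C$. Critical observability is then decidable if and only if $C$ is semilinear (Theorem~\ref{thm:main}). Undecidability holds even if one transition is unobservable and all the others have distinct labels.

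The proof also strengthens the theorems of Rabin and Hack. For every non-semilinear $C$ of this kind, it is undecidable whether the reachability set of a given net, projected to its first $d$ places, is included in $C$, and whether it equals $C$ (Corollary~\ref{cor:incl}). In other words, among the invariants that are projected reachability sets, exactly those expressible in Presburger arithmetic can be verified for all Petri nets.

Finally, we extend the dichotomy to sets defined by nets in which some places must end up empty, provided that critical markings also require one place to be empty (Theorem~\ref{thm:sec}). All our lower bounds use auxiliary places in the plant. We make no claim about plants with exactly $d$ places, or about critical sets that Petri nets cannot define.

\section{Preliminaries and Definitions}
Let $\N=\{0,1,\ldots\}$. Vectors are compared componentwise. We write $|v|$ for the Euclidean norm of $v$, $\supp v$ for the set of its nonzero coordinates, $v|_O$ for its restriction to a set $O$ of coordinates, and $\one$ for the all-ones vector. For a set $\cK$ of vectors, $\N\cK$ and $\cone(\cK)$ consist of its finite combinations with natural and with nonnegative real coefficients, respectively. A set $c+\N\cK\subseteq\N^d$ with $\cK$ finite is {\em linear\/} with {\em periods\/} $\cK$. It is {\em simple\/} if the periods are linearly independent. A {\em semilinear\/} set is a finite union of linear sets.

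A {\em Petri net\/} $B$ has a finite set $P$ of places, an initial marking $m_0\in\N^P$, and finitely many transitions $t$, each with two vectors $Pre(t),Post(t)\in\N^P$. Firing $t$ leads from a marking $x\ge Pre(t)$ to $x-Pre(t)+Post(t)$. A {\em run\/} $\sigma$ is a nonempty finite sequence of markings, each obtained from the preceding one by firing a transition. If it leads from $x$ to $y$, we write $\Ends(\sigma)=(x,y)$ and $x\to^* y$. A {\em factor\/} is a contiguous part of a run. In a concatenation $\sigma'\sigma''$, the last marking of $\sigma'$ is the first marking of $\sigma''$. The {\em reachability set\/} is $R(B)=\{y\mid m_0\to^* y\}$. A relation $V$ on $\N^P$ is {\em monotone\/} if $(a,b)\in V$ implies $(a+c,b+c)\in V$ for all $c\in\N^P$. The relation $\to^*$ is monotone.

A {\em two-counter machine\/} is a finite automaton whose edges increment, decrement, or test for zero one of two nonnegative counters. It {\em halts\/} if it can reach its final state when started with zero counters. Non-halting is $\Pi^0_1$-complete, that is, complete for the complements of recursively enumerable sets~\cite{Minsky}. We assume that every machine begins by testing both counters for zero, and that it can empty them in its final state.

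We use Dickson's lemma and the following known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Semilinear sets are the sets definable in Presburger arithmetic~\cite{GS}, and each is a finite union of simple sets~\cite{Ito}.
\item It is decidable whether a Petri net can reach a given semilinear set~\cite{Mayr}.
\item For every Petri net $B$ and semilinear set $Y$, every projection of $R(B)\cap Y$ is a finite union of sets $c+H$, where $H$ is an additive monoid of vectors over $\N$ and the closure of $\cone(H)$ is generated by finitely many integer vectors. This is Leroux's theorem~\cite{Leroux12}; see also~\cite[Theorem~4.4 and Proposition~3.6]{GRE}. It is stated there without the projection, which preserves this form because linear images of finitely generated cones are closed.
\item For every real matrix $A$, there is a constant $c$ such that the distance from any point $v_0$ to any nonempty polyhedron $\{v\mid Av\le b\}$ is at most $c$ times the largest violation of these inequalities by $v_0$~\cite{Hoffman}.
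\end{enumerate}

\section{Critical Observability for Semilinear Sets}
In a {\em labeled\/} Petri net, each transition carries a letter or the empty word $\eps$. In the latter case it is {\em unobservable}. The {\em observation\/} of a firing sequence is the concatenation of its labels.

\begin{defn}
Let $C\subseteq\N^d$, and let $G$ be a labeled Petri net with at least $d$ places. A marking of $G$ is {\em critical\/} if its first $d$ entries form a vector of $C$. The net is {\em critically observable\/} with respect to $C$ if no two firing sequences with the same observation lead from the initial marking to a critical and to a noncritical marking, respectively. The problem $\CO(C)$ asks whether a given net $G$ has this property.
\end{defn}

The set $C$ is not a part of the input. The positive side of the dichotomy follows directly from the construction in~\cite{Masopust}.

\begin{lem}\label{lem:easy}
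If $C$ is semilinear, then $\CO(C)$ is decidable.
\end{lem}
\begin{IEEEproof}
Take two copies of $G$ that fire equally labeled observable transitions together and unobservable transitions separately. The property fails iff this net reaches a marking whose first half is critical and whose second half is not. These markings form a semilinear set, so (F2) applies.
\end{IEEEproof}

\section{Critical Observability for Non-Semilinear Sets}
Fix a Petri net $B$ with places $P$ and initial marking $m_0$. For disjoint sets $O,Z\subseteq P$, we call
\begin{equation}\label{eq:C}
C=\{y|_O \mid y\in R(B),\ y|_Z=0\}
\end{equation}
a {\em section}. If $Z=\emptyset$, we call $C$ a {\em projected reachability set}. The choice $O=P$ gives $R(B)$ itself.

As in Jan\v{c}ar's method~\cite{Jancar}, we simulate a counter machine without enforcing its zero tests, and arrange that a wrong test has no visible consequence. The difficulty is that we cannot design $B$. We therefore store the counters in the tokens of a run of $B$. A wrong zero test then shows that some tokens of this run have been idle for a while, and $B$ could have used them to produce an additional vector $b$. The plant adds $b$ when the simulated machine halts. This stays within $R(B)$ unless the machine really halts.

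Section~\ref{sec:borrow} gives this construction. Sections~\ref{sec:cover} and~\ref{sec:exit} show that a vector $b$ of this kind leads out of every non-semilinear section.

\subsection{Borrowing Tokens}\label{sec:borrow}
{\em Expressions\/} are generated by the grammar
\[
E ::= [c] \;\mid\; EE \;\mid\; E^U ,
\]
where $c\in\N^P$ and $U$ is a finite nonempty subset of $\N^P$.

\begin{defn}
For $N\ge1$, a run $\sigma$ of $B$ {\em $N$-matches}
\begin{itemize}
\item $[c]$ if $x\ge c$ for some marking $x$ of $\sigma$;
\item $EF$ if $\sigma=\sigma'\sigma''$, where $\sigma'$ $N$-matches $E$ and $\sigma''$ $N$-matches $F$;
\item $E^U$ if $\sigma$ has a factor $\sigma_1\cdots\sigma_N$ such that every $\sigma_i$ $N$-matches $E$ and, for every marking $x$ of this factor, there is $u\in U$ with $x\ge Nu$.
\end{itemize}
The relation $\sem{E}$ on $\N^P$ is defined as follows:
\begin{itemize}
\item $(a,b)\in\sem{[c]}$ iff $c+a\to^* c+b$;
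\item $(a,b)\in\sem{EF}$ iff $(a,e)\in\sem{E}$ and $(e,b)\in\sem{F}$ for some $e$;
\item $(a,b)\in\sem{E^U}$ iff $(a+u,b+u)\in\sem{E}$ for all $u\in U$.
\end{itemize}
\end{defn}

A run $N$-matches $E$ whenever one of its factors does. Every $\sem{E}$ is reflexive and monotone, and hence $\sem{E}\cup\sem{F}\subseteq\sem{EF}$.

The relations $\sem{[c]}$ are Leroux's transformer relations~\cite{Leroux12}. They and their compositions describe changes that can really be made to a matching run. The operator $E^U$, which is reminiscent of stabilization in the theory of distance automata~\cite{Simon}, describes changes that need borrowed tokens.

For example, let two places $s_1,s_2$ share one control token. While $s_1$ is marked, tokens may move from $p$ to $q$, and each move adds a token to $o$. While $s_2$ is marked, they may move back. Identify places with unit vectors, and put $E=[s_1][s_2][s_1]$. Then $\sem{E}$ contains $(p,p+o)$ and $(q,q+o)$, so $(0,o)\in\sem{E^{\{p,q\}}}$. A run that moves all of its $2N$ tokens forth and back $2N$ times $N$-matches $E^{\{p,q\}}$. Yet it has no idle token with which to produce one more token in $o$.

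\begin{lem}\label{lem:sim}
Let $(0,b)\in\sem{E}$. From a two-counter machine $\cM$, we can construct a Petri net $A$ whose places include $P$, with a transition $t_*$, such that the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Before $t_*$ fires, the marking of $P$ belongs to $R(B)$. Firing $t_*$ adds $b$ to this marking and disables all transitions.
\item If $\cM$ does not halt, then $R(A)|_P=R(B)$.
\item If $\cM$ halts, then there is $N$ such that $y+b\in R(A)|_P$ whenever a run of $B$ from $m_0$ to $y$ $N$-matches $E$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Each occurrence of a subexpression $F^U$ in $E$ gets two initially empty {\em counters}. A counter consists of its own places $h_u$, $u\in U$, and its value is their total number of tokens. Every token in $h_u$ {\em reserves\/} the vector $u$. Besides the marking $x$ of $P$, the net keeps, in a copy of $P$, the vector
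\[
f=x-(\text{sum of all reserved vectors}).
\]
Every operation updates $f$ accordingly, and is possible only if $f$ remains nonnegative. Initially, $x=f=m_0$.

The finite control of $A$ executes the procedure $\mathrm{Check}(E)$:
\begin{itemize}
\item $\mathrm{Check}([c])$ tests that $f\ge c$.
\item $\mathrm{Check}(FF')$ calls $\mathrm{Check}(F)$ and then $\mathrm{Check}(F')$.
\item $\mathrm{Check}(F^U)$ executes $\cM$ from its initial to its final state on the two counters of this occurrence. Increments and decrements act on any of the places $h_u$. A zero test is replaced by a call of $\mathrm{Check}(F)$, during which the tested counter is {\em locked}.
\end{itemize}
The depth of calls is bounded, so the control is indeed finite. Two further kinds of moves are available in every control state. A transition of $B$ enabled in $f$ may fire on both $x$ and $f$, and a token of an unlocked counter may move from $h_u$ to $h_{u'}$. After $\mathrm{Check}(E)$ returns, $t_*$ may add $b$ to $P$ and remove the control token. This gives (i), as well as $R(B)\subseteq R(A)|_P$.

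Assume that $\cM$ does not halt. Consider a completed call of $\mathrm{Check}(F)$ during which the marking of $P$ changes from $x$ to $y$. Let $w$ be the total vector reserved by the counters that the enclosing calls have locked. It does not change during the call. We prove by induction on $F$ that
\begin{equation}\label{eq:sound}
(a,a')\in\sem{F} \quad\text{implies}\quad x-w+a\to^* y-w+a' .
\end{equation}
Throughout the call, the marking of $P$ minus $w$ is at least $f$. These differences therefore form a run of $B$, up to repetitions. For $F=[c]$, this run covers $c$ at the moment of the test, and \eqref{eq:sound} follows by monotonicity. For a product, we compose the two statements given by induction.

Let $F=F_0^U$. Some zero test was made on a nonempty counter. Otherwise both counters were empty at the beginning, and the call was a halting computation of $\cM$. Let the corresponding call of $\mathrm{Check}(F_0)$ lead from $x'$ to $y'$. Its locked vector $w'$ satisfies $w'\ge w+u$ for some $u\in U$. Since $(a+u,a'+u)\in\sem{F_0}$, induction gives
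\[
x'-w'+a+u\to^* y'-w'+a'+u .
\]
Adding $w'-w-u\ge0$, we obtain $x'-w+a\to^* y'-w+a'$. Together with $x-w\to^*x'-w$ and $y'-w\to^*y-w$, this proves \eqref{eq:sound}. For the outermost call, $w=0$, and \eqref{eq:sound} with the pair $(0,b)$ gives (ii).

Assume now that $\cM$ halts. Fix a halting computation that ends with empty counters, and let $k$ be its number of zero tests. Let $D$ bound the entries of the total reserved vector when no counter exceeds the largest value in this computation. Let $D'$ bound the entries of all vectors $Pre(t)$ of $B$ and of all vectors $c$ in $E$. Put $N=k+D+2D'$.

The net $A$ follows the given run and the way in which it $N$-matches $E$. Every call of $\mathrm{Check}(F^U)$ executes the fixed computation along the corresponding factor $\sigma_1\cdots\sigma_N$, with the $i$th zero test along $\sigma_i$. It keeps the tokens of its counters in places $h_u$ with $x\ge Nu$, and moves them one by one after each transition of $B$ if necessary. Locked counters are empty, so locks are no obstacle. Reservations thus concern only places $p$ with $x(p)\ge N-D'$, where $f(p)\ge D'$. In all other places, $f(p)=x(p)$. Hence all required moves and tests are enabled, and $t_*$ can fire at the end of the run. This proves (iii).
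\end{IEEEproof}

\subsection{Linear Covers of Runs}\label{sec:cover}
We now show that borrowing tokens accounts for all nonlinear behavior of $B$. The statement concerns sequences of runs.

To avoid passing to subsequences repeatedly, we fix a nonprincipal ultrafilter on $\N$. In this and the next subsection, runs, vectors, and numbers depend on a suppressed index $n$, unless we call them {\em fixed\/} or {\em constant}. Expressions and sets of places are always fixed. Each assertion is meant for almost all $n$, that is, for a set of indices in the ultrafilter. Thus an object with finitely many possible values is fixed, and every real sequence has a limit in $[-\infty,\infty]$. A number is {\em large\/} if its limit is $\infty$. For $\mu>0$, we write $\alpha=o(\mu)$, $O(\mu)$, and $\Omega(\mu)$ if the limit of $|\alpha|/\mu$ is zero, finite, and nonzero, respectively. A run {\em matches\/} $E$ if it $N$-matches $E$ for every fixed $N$.

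\begin{defn}
A {\em linear cover\/} of a run $\sigma$ consists of a fixed $\beta\in\Z^P\times\Z^P$ and a fixed finite $\cK\subseteq\N^P\times\N^P$ such that $\Ends(\sigma)\in\beta+\N\cK$ and every fixed pair in $\N\cK$ belongs to $\sem{E}$ for some expression $E$ matched by $\sigma$.
\end{defn}

\begin{lem}\label{lem:concat}
A run with at most one transition has a linear cover. If $\sigma'$ and $\sigma''$ have linear covers, then so does $\sigma'\sigma''$.
\end{lem}
\begin{IEEEproof}
For the first claim, take $\beta=(Pre(t),Post(t))$ or $\beta=0$, the pairs $(e,e)$ for all unit vectors $e$, and $E=[0]$.

Let $(\beta',\cK')$ and $(\beta'',\cK'')$ be the two covers. The requirement that a pair in $\beta'+\N\cK'$ ends where a pair in $\beta''+\N\cK''$ begins is a linear system in the coefficients. By Dickson's lemma, its solutions over $\N$ form finitely many translates of the finitely generated monoid of homogeneous solutions. One translate contains the solution given by $\sigma'\sigma''$. A homogeneous solution gives pairs $(a,b)\in\N\cK'$ and $(b,c)\in\N\cK''$. Hence $(a,c)\in\sem{E'E''}$ for some $E'$ matched by $\sigma'$ and $E''$ matched by $\sigma''$. The image of the translate in the outer two components is therefore a linear cover.
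\end{IEEEproof}

For $S\subseteq P$, a marking is {\em $(S,K)$-low\/} if it has at most $K$ tokens in every place outside $S$. The {\em inner\/} markings of a run are those other than the first and the last one.

The next two lemmas concern a run $\rho$ from $x$ to $y$, a nonempty family $\cS$ of subsets of $P$, and a fixed reflexive, transitive, and monotone relation $V$ on $\N^P$ with the following properties.
\begin{enumerate}[label=(V\arabic*),leftmargin=*]
\item If $\rho$ matches $[c]$, then $\sem{[c]}\subseteq V$.
\item Let $a,b\in\N^P$ be fixed. If, for every $S\in\cS$, there is $u\in\N^P$ with $\supp u\subseteq S$ and $(a+u,b+u)\in V$, then $(a,b)\in V$.
\item There are a constant $K$ and fixed finite sets $\cB\subseteq\Z^P\times\Z^P$ and $\cT\subseteq V$ such that, for every $S\in\cS$, every factor of $\rho$ without an $(S,K)$-low inner marking has its ends in $\cB+\N\cT$.
\end{enumerate}
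Monotonicity and transitivity make $V$ closed under addition. Let $\widehat V$ consist of the rational pairs that have a positive integer multiple in $V$. It is a reflexive, transitive, and monotone relation on nonnegative rational vectors, closed under nonnegative rational combinations. For $\tau=(a,b)$, put $\Delta\tau=b-a$.

We first analyze $\rho$ at a single scale $\mu$. The last step of the proof is the usual argument for reachability in continuous Petri nets~\cite{FracaHaddad}.

\begin{lem}\label{lem:scale}
Assume (V1)--(V3), and let $\mu$ be large. Let $P^-$ and $P^+$ consist of the places $p$ with $x(p)=\Omega(\mu)$ and $y(p)=\Omega(\mu)$, respectively. There are a fixed finite set $\cH\subseteq V$ and positive numbers $w_\tau=\Omega(\mu)$ such that
\begin{equation}\label{eq:state}
y-x=\sum_{\tau\in\cH}w_\tau\,\Delta\tau+o(\mu).
\end{equation}
Moreover, $\widehat V$ contains every fixed pair $(a,b)$ of nonnegative rational vectors with $\supp a=P^-$, $\supp b=P^+$, and $b-a=\sum_{\tau\in\cH}\eps_\tau\Delta\tau$ for some rational numbers $\eps_\tau>0$.
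\end{lem}
\begin{IEEEproof}
Let $\cS=\{S_0,\ldots,S_{g-1}\}$. We cut $\rho$ at markings $x=x_0,x_1,\ldots,x_m=y$. Here $x_i$ is the first $(S_{i\bmod g},K)$-low marking strictly after $x_{i-1}$, or the last marking of $\rho$ if there is none. By (V3), the $i$th {\em step\/} has the form
\begin{equation}\label{eq:step}
(x_{i-1},x_i)=\beta_i+\sum_{\tau\in\cT}\nu_{i\tau}\,\tau,
\end{equation}
where $\nu_{i\tau}\in\N$ and $\beta_i$ ranges over a fixed finite set.

{\em Quiet places.} Call a place $p$ {\em quiet\/} if, for some constant $K'$, the sum of those values $x_i(p)$, $0\le i\le m$, that exceed $K'$ is $o(\mu)$. Let $Q$ be the set of quiet places, and take one $K'$ for all of them. A step is {\em regular\/} if both its ends are at most $K'$ on $Q$. There are $o(\mu)$ irregular steps.

Let $\cT_0$ consist of the pairs of $\cT$ in which both vectors vanish on $Q$. We can choose \eqref{eq:step} so that every regular step uses only pairs of $\cT_0$ and has $\beta_i$ in the relation $\to^*$. Indeed, in regular steps, the coefficients of the other pairs are bounded by a constant, and we absorb these terms in $\beta_i$. For each of the finitely many resulting values $\beta$, the set of $\nu\in\N^{\cT_0}$ for which $\beta+\sum\nu_\tau\tau$ belongs to $\to^*$ has finitely many minimal elements. We also absorb a minimal element lying below the actual coefficients. The new pairs $\beta_i$ still range over a fixed finite set.

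Call $\tau\in\cT$ {\em heavy\/} if $w_\tau=\sum_i\nu_{i\tau}$ is $\Omega(\mu)$. A pair outside $\cT_0$ occurs only in irregular steps. Its coefficient there is at most a constant plus the number of tokens of $x_{i-1}$ and $x_i$ in $Q$, and these bounds sum to $o(\mu)$. Thus heavy pairs belong to $\cT_0$. Let $\gamma_i$ be the sum of the coefficients of the non-heavy pairs in step $i$. Then $\sum_i\gamma_i=o(\mu)$.

{\em The set $\cH$.} View the pair $\beta_i=(c,c')$ of a regular step as an edge from $c|_Q=x_{i-1}|_Q$ to $c'|_Q=x_i|_Q$ in a fixed finite multigraph. The regular steps form $o(\mu)$ walks, and each walk decomposes into simple cycles and one simple path. Consider a simple cycle $(c_1,c_1'),\ldots,(c_k,c_k')$ that occurs $\Omega(\mu)$ times. Let $q$ agree with $c_1$ on $Q$ and vanish elsewhere. Let $a'$ and $b'$ agree with $\sum c_j$ and $\sum c_j'$ outside $Q$ and vanish on $Q$. Executing the edges in order gives $q+a'\to^*q+b'$. Some marking of $\rho$ covers $q$, so $(a',b')\in V$ by (V1). Moreover, $b'-a'=\sum(c_j'-c_j)$.

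Let $\cH$ consist of the heavy pairs and of these pairs $(a',b')$. The weight of $(a',b')$ is the number of occurrences of its cycle, and the weights of equal pairs are added. Summing the differences in \eqref{eq:step} gives \eqref{eq:state}. All pairs of $\cH$ vanish on $Q$.

{\em Marking the places outside $Q$.} Fix $S\in\cS$. Let $\Phi$ be the least set containing $S\cup P^-$ such that $\supp a'\subseteq\Phi$ implies $\supp b'\subseteq\Phi$ for all $(a',b')\in\cH$. We claim that $P\setminus Q\subseteq\Phi$.

Let $\xi_i$ be the number of tokens of $x_i$ outside $\Phi$. A heavy pair that produces a token outside $\Phi$ also consumes one there. Its coefficient in step $i$ is therefore at most $\xi_{i-1}$ plus a constant. Hence, for a constant $D$,
\[
\xi_i\le D(1+\xi_{i-1}+\gamma_i).
\]
We have $\xi_0=o(\mu)$, and $\xi_j\le K|P|$ if $x_j$ is $(S,K)$-low. For every $i$, there is $j$ with $i-g\le j\le i$ such that $j=0$ or $x_j$ is $(S,K)$-low. Put $\gamma_0=\xi_0$ and $e_i=\sum_{j=\max(0,i-g)}^{i}\gamma_j$. Iterating the inequality at most $g$ times gives $\xi_i\le D'(1+e_i)$ for a constant $D'$. If $\xi_i>2D'$, it follows that $\xi_i\le 2D'e_i$. Since $\sum_ie_i=o(\mu)$, every place outside $\Phi$ is quiet, as claimed.

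Reading the steps backwards proves the same for the least set containing $S\cup P^+$ that is closed under the reversed pairs of $\cH$.

{\em Firing.} Let $a$, $b$, and $\eps_\tau$ be as in the statement, and let $u$ be the characteristic vector of $S\in\cS$. To fire a rational amount $\alpha$ of $\tau=(a',b')\in\cH$ means to pass from a vector $v\ge\alpha a'$ to $v+\alpha\Delta\tau$. This pair of vectors belongs to $\widehat V$.

Start in $a+u$, and fire small amounts of pairs in the order in which they enlarge $\Phi$, without emptying any place. By the claim, we reach a vector $v$ that is positive on $P\setminus Q$, using less than $\eps_\tau/2$ of each $\tau$. Symmetrically, there is a vector $v'$, positive on $P\setminus Q$, from which we reach $b+u$ using less than $\eps_\tau/2$ of each $\tau$. Then $v'-v=\sum\eps'_\tau\Delta\tau$ with $\eps'_\tau>0$.

On $P\setminus Q$, the segment from $v$ to $v'$ is bounded away from zero, and the pairs of $\cH$ consume nothing in $Q$. For a sufficiently big integer $k$, we can thus traverse the segment by firing $\frac1k\sum\eps'_\tau\tau$ exactly $k$ times. Hence $(a+u,b+u)\in\widehat V$. This holds for every $S\in\cS$, so (V2), applied to a common multiple, gives $(a,b)\in\widehat V$.
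\end{IEEEproof}

We next remove the error term, one scale at a time.

\begin{lem}\label{lem:cone}
Under (V1)--(V3), $\Ends(\rho)\in\beta+\N\cK$ for a fixed integer pair $\beta$ and a fixed finite set $\cK\subseteq V$.
\end{lem}
\begin{IEEEproof}
Put $z=(x,y)$. For a fixed finite $\cK\subseteq\widehat V$, let $\delta(\cK)=\dist(z,\cone(\cK))$. It suffices to find $\cK$ with $\delta(\cK)=O(1)$. We can then scale $\cK$ into $V$ and round the coefficients down. The remainder is a bounded integer pair, and hence fixed.

We show that if $\mu=\delta(\cK)$ is large, then $\delta(\cK')=o(\mu)$ for some $\cK'$. Write $z=\sum_\kappa\lambda_\kappa\kappa+O(\mu)$, keeping only those $\kappa\in\cK$ for which $\lambda_\kappa/\mu$ is large. Apply Lemma~\ref{lem:scale}. Let $W$ be the space of real triples
\[
(a,\eps,b)\in\R^{P^-}\times\R^{\cH}\times\R^{P^+}
\quad\text{with}\quad b-a=\textstyle\sum\eps_\tau\Delta\tau,
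\]
where $a$ and $b$ are extended by zeros, and let $\pi(a,\eps,b)=(a,b)$. By \eqref{eq:state}, the triple $(x|_{P^-},w,y|_{P^+})$ is at distance $o(\mu)$ from some $\zeta\in W$. Thus $\pi\zeta=z+o(\mu)$, and $\zeta\ge\theta\mu\one$ for a constant $\theta>0$.

Put $r=\pi\zeta-\sum\lambda_\kappa\kappa$, so that $r=O(\mu)$. The system
\[
\zeta'\in W,\quad \zeta'\ge\theta\mu\one,\quad \lambda'\ge0,\quad
\pi\zeta'-\textstyle\sum\lambda'_\kappa\kappa=r
\]
has a fixed matrix, right-hand sides $O(\mu)$, and the solution $(\zeta,\lambda)$. By (F4), applied to the origin, it has a solution $(\zeta',\lambda')$ of norm $O(\mu)$. Then $\lambda'\le\lambda$ and
\[
\pi\zeta=\pi\zeta'+\textstyle\sum(\lambda_\kappa-\lambda'_\kappa)\kappa .
\]
The limit of $\zeta'/\mu$ is a vector of $W$ with all entries positive. Since $W$ is defined by rational equations, a neighborhood of this limit in $W$ lies in the convex hull of finitely many rational vectors of $W$ with all entries positive. By Lemma~\ref{lem:scale}, their images under $\pi$ belong to $\widehat V$. Adding them to $\cK$ gives a set $\cK'$ with $\pi\zeta\in\cone(\cK')$, and so $\delta(\cK')=o(\mu)$.

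Suppose that $\delta(\cK)$ is large for all $\cK$. Then there are sets $\cK_1,\cK_2,\ldots$ with $\delta(\cK_{j+1})=o(\delta(\cK_j))$. By (F4), $\delta(\cK_j)$ is within constant factors of $|\varphi_j(z)|$, where $\varphi_j$ is one of the fixed linear forms defining $\cone(\cK_j)$. The values $\varphi_j(z)$ are nonzero and have strictly decreasing orders of magnitude. The forms $\varphi_j$ are therefore linearly independent, which is impossible in finite dimension.
\end{IEEEproof}

We now show that conditions (V1)--(V3) hold locally in every run, and that this is enough.

\begin{lem}\label{lem:cover}
Every run, that is, every sequence $\sigma=(\sigma_n)$ of runs of $B$, has a linear cover.
\end{lem}
\begin{IEEEproof}
Let $\cS=\cS(\sigma)$ be the family of all $S\subseteq P$ such that $\sigma$ has an $(S,K)$-low marking for some constant $K$. It contains $P$, and it can only shrink when we pass to a factor. We proceed by induction on $|\cS|$. Suppose that $\sigma$ has no linear cover.

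Positions in $\sigma$ depend on $n$, and the ultrafilter orders them linearly. Let $\sigma[s,t]$ be the factor between positions $s$ and $t$. Call $s$ {\em early\/} if $\sigma[0,s']$ has a linear cover for some $s'\ge s$, and {\em late\/} otherwise. The first position is early and the last one is late. By Lemma~\ref{lem:concat}, the successor of an early position is early, so the predecessor of a late position is late. A {\em crossing\/} is a factor $\sigma[s,t]$ with $s$ early and $t$ late. The intersection of two crossings is a crossing.

Call an expression {\em frequent\/} if every crossing matches it, and let $V$ be the union of $\sem{E}$ over all frequent $E$. The relation $V$ is reflexive and monotone, since $[0]$ is frequent.

{\em Transitivity.} Let $E$ and $F$ be frequent, let $\sigma[s,t]$ be a crossing, and fix $N$. Let $s'\ge s$ be the least position for which $\sigma[s,s']$ $N$-matches $E$. If $s'$ were late, then $\sigma[s,s'-1]$ would be a crossing that does not $N$-match $E$. Thus $s'$ is early, and the crossing $\sigma[s',t]$ $N$-matches $F$. Hence $EF$ is frequent, and $V$ is transitive.

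{\em Condition (V2).} For each $S\in\cS$, let $\supp u_S\subseteq S$ and $(a+u_S,b+u_S)\in\sem{E_S}$ with $E_S$ frequent. Let $E$ be the product of all $E_S$, and let $U=\{u_S\mid S\in\cS\}$. Then $(a,b)\in\sem{E^U}$. Fix $N$. The $N$-fold product $E\cdots E$ is frequent, so it remains to show that every marking of $\sigma$ covers $Nu$ for some $u\in U$. Let $K$ bound the entries of all $Nu_S$. For any choice of a marking $x$ of $\sigma$, the set $S=\{p\mid x(p)>K\}$ is fixed and $x$ is $(S,K)$-low. Thus $S\in\cS$ and $x\ge Nu_S$. Consequently, $E^U$ is frequent and $(a,b)\in V$.

{\em Conditions (V1) and (V3).} List the countably many pairs $(E,N)$ for which some crossing does not $N$-match $E$. Choose crossings $I_1\supseteq I_2\supseteq\cdots$ such that $I_j$ fails the first $j$ pairs of the list. An expression matched by all $I_j$ is then frequent. The vectors $c$ for which $[c]$ is not frequent form an upward-closed set with finitely many minimal elements. Hence (V1) holds for $I_j$, and for its factors, as soon as $j$ is big enough.

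Let $\cB_j$ consist of the integer pairs of norm at most $j$, and let $\cT_j=V\cap\cB_j$. Call a factor {\em $j$-bad\/} if its ends are not in $\cB_j+\N\cT_j$ although, for some $S\in\cS$, it has no $(S,j)$-low inner marking. A $(j+1)$-bad factor is $j$-bad. We claim that some $I_j$ has no $j$-bad factor.

Otherwise, for almost every index $n$, we can take the greatest $j_n\le n$ for which $\sigma_n$ has a $j_n$-bad factor inside $I_1,\ldots,I_{j_n}$. The sequence $(j_n)$ is large. The chosen factors thus form a run $\rho'$ that lies in $I_j$ and is $j$-bad for every fixed $j$, with one fixed set $S$. If $\rho'$ has at least two transitions, deleting the first and the last one leaves a run $\rho''$ with $\cS(\rho'')\subseteq\cS\setminus\{S\}$. By induction and Lemma~\ref{lem:concat}, $\rho'$ has a linear cover $(\beta,\cK)$ in every case. Each expression matched by $\rho'$ is matched by all $I_j$, and so $\cK\subseteq V$. But then $\rho'$ is not $j$-bad once $\beta\in\cB_j$ and $\cK\subseteq\cT_j$. This proves the claim.

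We have obtained a crossing $I_j=\sigma[s,t]$ all of whose factors satisfy (V1)--(V3). Choose $s'\ge s$ such that $\sigma[0,s']$ has a linear cover. Then $\rho=\sigma[s',t]$ is a crossing inside $I_j$. Lemma~\ref{lem:cone} gives $\Ends(\rho)\in\beta+\N\cK$ with $\N\cK\subseteq V$. This is a linear cover of $\rho$, because $\rho$ matches every frequent expression. By Lemma~\ref{lem:concat}, $\sigma[0,t]$ has a linear cover, although $t$ is late. This is a contradiction.
\end{IEEEproof}

\subsection{Leaving a Non-Semilinear Set}\label{sec:exit}
Let the section $C$ in \eqref{eq:C} be non-semilinear. We look for a point of $C$ at which every linear cover leads out of $C$. We first choose convenient coordinates. The following lemma is a variant of the hybridization of Guttenberg et al.~\cite{GRE}, which we derive from (F3).

\begin{lem}\label{lem:coord}
There is a parametrization $\psi(v)=c+\sum_{j=1}^k v(j)p_j$ of a simple set such that $X=\{v\in\N^k\mid\psi(v)\in C\}$ is nonempty and has the following properties.
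\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $n$, some vector of $\N^k\setminus X$ is at least $n\one$.
\item If $w\in\N^k$, $|w|$ is large, and all entries of the limit of $w/|w|$ are positive, then $X+w\subseteq X$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Take a simple set $L_0$ with the least number $k$ of periods such that $C\cap L_0$ is not semilinear. Let $W$ be the span of its periods. By (F3), $C\cap L_0$ is a finite union of sets $c_i+H_i$, and $H_i\subseteq W$. Let $J_i$ be the intersection of the group $H_i-H_i$ with the closure of $\cone(H_i)$. The sets $c_i+J_i$ are semilinear. By (F1), $L_0$ is a finite union of simple sets, each of which is included in or disjoint from every $c_i+J_i$. For one of them, $L$, the set $C\cap L$ is not semilinear, and in particular not empty. By minimality, $L$ has exactly $k$ periods $p_1,\ldots,p_k$, and they span $W$. Let $\psi$ parametrize $L$.

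If (i) fails, then $X$ includes some $n\one+\N^k$. The rest of $L$ is covered by finitely many simple subsets of $L$ with $k-1$ periods, and $C$ is semilinear on each of them. Then $C\cap L$ is semilinear, a contradiction.

For (ii), every point of $C\cap L$ lies in some $c_i+H_i$ with $L\subseteq c_i+J_i$. It thus suffices to show that $w'=\sum w(j)p_j$ belongs to $H_i$ for each such $i$. All $p_j$ belong to $J_i$. The limit of $w'/|w|$ is therefore interior, relative to $W$, to the closure of $\cone(H_i)$. By convexity, it is interior to $\cone(H')$ for a fixed finite $H'\subseteq H_i$. We may assume that $H'$ generates the group $H_i-H_i$. For a small constant $\theta>0$, the vector $w'-\theta|w|\sum_{h\in H'}h$ lies in $\cone(H')$. Thus $w'=\sum_{h\in H'}\alpha_hh$ with all $\alpha_h$ large. The remainder $w'-\sum\lfloor\alpha_h\rfloor h$ is a bounded element of the group, and hence a fixed integer combination of $H'$. It follows that $w'\in\N H'\subseteq H_i$.
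\end{IEEEproof}

\begin{lem}\label{lem:exit}
There are an expression $E$ and a fixed vector $b$, with $(0,b)\in\sem{E}$ and $b|_Z=0$, such that, for every $N$, some run of $B$ that $N$-matches $E$ leads from $m_0$ to a marking $y$ with $y|_Z=0$ and $(y+b)|_O\notin C$.
\end{lem}
\begin{IEEEproof}
Take $\psi$ and $X$ from Lemma~\ref{lem:coord}. Call $z\in\R^k$ a {\em hole\/} if all its entries and $\dist(z,X)$ are large. Holes exist. Indeed, take $z'\in\N^k\setminus X$ with $z'\ge n\one$, and put $z=z'-\frac n2\one$. If some $x\in X$ were at bounded distance from $z$, then Lemma~\ref{lem:coord}(ii), applied to $w=z'-x$, would give $z'\in X$.

Every hole has an expansion
\[
z=\mu_1v_1+\cdots+\mu_sv_s
\]
with fixed nonzero real vectors $v_j$ and positive numbers $\mu_j$ such that $\mu_{j+1}=o(\mu_j)$. To obtain one, let $v_1$ be the limit of $z/|z|$, put $\mu_1=z\cdot v_1$, and continue with $z-\mu_1v_1$ in the orthogonal complement of $v_1$. Choose a hole and an expansion, not necessarily orthogonal, with the least $s$.

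We have $v_1\ge0$. If all entries of $v_1$ were positive, then Lemma~\ref{lem:coord}(ii), applied to $\lfloor z\rfloor-x_0$ for a fixed $x_0\in X$, would give $\lfloor z\rfloor\in X$. So $v_1$ has a zero entry. The corresponding entry of $z$ is large, and hence $s\ge2$ and $\mu_2$ is large.

{\em Moving the hole until it touches $X$.} Let $\Lambda$ be the least subspace of $\R^k$ that contains $v_1$ and is spanned by rational vectors. Put $r=\min\{\mu_2,\dist(z,X)/2\}$ and
\[
D=\{u+u'\mid u\in\Lambda,\ u'\in\Lambda^\perp,\ |u|\le r,\ |u'|\le r\}.
\]
Then $r$ is large and $z+D$ misses $X$. Put $z(t)=z-(\mu_1-t)v_1$. Let $t$ be the greatest number in $[0,\mu_1]$ for which $z(t)+D$ meets $X$, or zero if there is none. We have $t<\mu_1$.

Suppose that $t=O(\mu_2)$. Take a constant $K$ such that $K\mu_2>t$ and $Kv_1+v_2$ is positive on $\supp v_1$. The point $z(K\mu_2)$ is at distance at least $r$ from $X$. Its entries are large on $\supp v_1$ and agree with those of $z$ elsewhere. It is thus a hole with the shorter expansion $\mu_2(Kv_1+v_2)+\mu_3v_3+\cdots+\mu_sv_s$, a contradiction. Hence $\mu_2=o(t)$.

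Take $x=z(t)-u-u'\in X$, with $u$ and $u'$ as in the definition of $D$. The limit of $x/t$ is $v_1$. By the maximality of $t$, we have $|u+\eta v_1|>r$ for all sufficiently small $\eta>0$. Thus $|u|=r$ and $u\cdot v_1\ge0$. The limit $\omega$ of $u/r$ is a unit vector in $\Lambda$ with $\omega\cdot v_1\ge0$. We claim that, for every fixed integer vector $p\in\Lambda$,
\begin{equation}\label{eq:out}
\omega\cdot p>0 \quad\text{implies}\quad \psi(x+p)\notin C .
\end{equation}
Indeed, $u\cdot p$ is large, so $|u-p|^2=r^2-2u\cdot p+|p|^2<r^2$. Therefore $x+p\in z(t+\eta)+D$ for a small $\eta>0$, and $x+p\notin X$. Moreover, $x+p\in\N^k$, because $x$ is large on $\supp v_1$ and all vectors of $\Lambda$ vanish outside $\supp v_1$. This proves \eqref{eq:out}.

{\em Applying a linear cover.} Take a run $\sigma$ from $m_0$ to a marking $y$ with $y|_O=\psi(x)$ and $y|_Z=0$. By Lemma~\ref{lem:cover}, it has a linear cover $(\beta,\cK)$. Express $(m_0,y)$ in this cover, and let $\cK_0$ consist of the pairs with large coefficients. They have the form $(0,b)$ with $b|_Z=0$. Let $\Gamma$ be the cone generated by the corresponding vectors $b|_O$, and let $\psi_0$ be the linear part of $\psi$. The point $\psi(x)$ is at bounded distance from $\Gamma$. Dividing by $t$, we get $\psi_0(v_1)\in\Gamma$.

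The cone $\Gamma'=\{v\in\Lambda\mid\psi_0(v)\in\Gamma\}$ is defined by finitely many rational inequalities. By the choice of $\Lambda$, a rational linear form that vanishes at $v_1$ vanishes on $\Lambda$. Hence $v_1$ is interior to $\Gamma'$ relative to $\Lambda$, and so is $v_1+\eta\omega$ for a small constant $\eta>0$. Since $\omega\cdot(v_1+\eta\omega)>0$, there is a fixed rational $p\in\Gamma'$ with $\omega\cdot p>0$. After scaling, $p$ is an integer vector and $\psi_0(p)=b|_O$ for a fixed pair $(0,b)\in\N\cK_0$.

By the definition of a linear cover, $(0,b)\in\sem{E}$ for an expression $E$ matched by $\sigma$. By \eqref{eq:out}, $(y+b)|_O=\psi(x+p)\notin C$. For every $N$, almost all runs $\sigma_n$ are thus as required.
\end{IEEEproof}

\subsection{Results}
We are ready to prove the dichotomy.

\begin{thm}\label{thm:main}
Let $C$ be a projected reachability set. If $C$ is semilinear, then $\CO(C)$ is decidable. Otherwise, $\CO(C)$ is $\Pi^0_1$-complete, and hence undecidable, even for nets with one unobservable transition and pairwise distinct labels on all other transitions.
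\end{thm}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:easy}. Membership in $C$ is decidable by (F2), so violations of critical observability can be enumerated, and $\CO(C)$ belongs to $\Pi^0_1$.

Let $C=R(B)|_O$ be non-semilinear. Take $E$ and $b$ from Lemma~\ref{lem:exit}; they depend only on $B$ and $O$. Given a two-counter machine $\cM$, construct the net $A$ of Lemma~\ref{lem:sim}, with the places of $O$ listed first. Label $t_*$ by $\eps$ and every other transition by itself.

If $\cM$ does not halt, then $R(A)|_O=C$. All reachable markings are critical, and $A$ is critically observable. If $\cM$ halts, take the number $N$ of Lemma~\ref{lem:sim}(iii) and the run that Lemma~\ref{lem:exit} gives for it. Then $A$ reaches a noncritical marking. By Lemma~\ref{lem:sim}(i), it does so by firing $t_*$ in a critical marking. The two markings are reached with the same observation, so $A$ is not critically observable.
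\end{IEEEproof}

Critical observability does not change if $C$ is replaced by its complement, so the theorem also classifies the complements of projected reachability sets. Semilinearity is decidable for reachability sets~\cite{Hauschildt} and for their projections~\cite{GCL}. Given $B$ and $O$, one can therefore decide which case of the theorem applies.

In the proof, $R(A)|_O=C$ if $\cM$ does not halt, and $R(A)|_O\not\subseteq C$ if it does. Together with (F2), this gives the following.

\begin{cor}\label{cor:incl}
Let $C\subseteq\N^d$ be a projected reachability set. The problem whether the reachability set of a given Petri net, projected to its first $d$ places, is included in $C$ is decidable iff $C$ is semilinear. If $C$ is not semilinear, it is also undecidable whether this projection equals $C$.
\hfill\IEEEQED
\end{cor}

Sections are more general than projections; for instance, they include the Parikh images of Petri net languages with a final marking. The plant cannot itself check that the places of $Z$ are empty, so we let the critical set do it.

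\begin{thm}\label{thm:sec}
Let $C$ be a section. Then $\CO(C\times\{0\})$ is decidable iff $C$ is semilinear.
\end{thm}
\begin{IEEEproof}
One direction is Lemma~\ref{lem:easy}. Let $C$ be non-semilinear. By adding a place that holds the total number of tokens in $Z$, we may assume that $Z=\{q\}$. Construct and label $A$ as in Theorem~\ref{thm:main}, listing first the places of $O$ and then $q$. An observation determines the firing sequence up to a final $t_*$. If two markings are consistent with it, their restrictions to $P$ are thus $y\in R(B)$ and $y+b$, where $b(q)=0$.

Suppose that $\cM$ does not halt. Then $y+b\in R(B)$. Both markings are critical if $y(q)=0$, and neither is critical otherwise, so $A$ is critically observable. If $\cM$ halts, Lemmas~\ref{lem:sim} and~\ref{lem:exit} give such a pair with $y(q)=0$ and $(y+b)|_O\notin C$. The first marking is critical and the second is not.
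\end{IEEEproof}

\end{document}
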